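# Exact Transfer of Risk Constraints with Quantile-Level-Driven Policies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe policies are often trained in a simulator that overestimates costs. Under a risk constraint, however, a good policy reacts to its accumulated cost, so lower costs can lead it to take more risk. We determine when pessimism protects such a policy. Among distortion risk measures with no point mass on the best case, exactly two always allow a fixed policy to keep its simulated reward and risk: the expectation and the worst case. For every other one, any algorithm has error $\Omega(\min\{\sqrt\Delta,1/\sqrt n\})$, where $\Delta$ bounds the overestimate per episode and $n$ counts real episodes. For Lipschitz distortions such as CVaR we attain this rate, with no dependence on states, actions or horizon. We then show that the quantile-level-driven policies of Yang et al. transfer exactly. They reproduce every history-dependent policy, and lowering costs never changes their expected reward or raises any distortion risk. No other policy driven by a backward critic has this property, even for a single CVaR. Finally, we give a calibration procedure whose simulated guarantees carry over exactly at every sample size.

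## KEYWORDS

Constrained Reinforcement Learning, Distortion Risk Measures, Sim-to-Real Transfer

## 1 INTRODUCTION

Constrained reinforcement learning (RL) is usually carried out in a simulator, since unsafe exploration is expensive. The standard protection against simulator error is pessimism: inflate the costs, solve the constrained problem, and deploy the solution. For constraints on the expected cost, this approach has formal guarantees [1].

Many applications instead constrain a risk measure, such as Conditional Value-at-Risk (CVaR). Optimal policies then depend on the accumulated cost, which is commonly added to the state [3, 4, 12, 16, 18]. Costs now serve as observations too, and an agent that finds its budget unspent may spend it. It is no longer clear that a cheaper environment is a safer one.

Yang et al. [21] proposed a different policy input: the *quantile level* of the accumulated cost, as estimated by a backward critic. Their motivation was that the budget augmentation of [18] handles only hard and risk-neutral constraints. Yet within one known model, the level and the cost carry the same information. This leaves open whether quantile levels offer anything that budgets do not.

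We show that they do, as soon as the simulated and real costs differ. Moreover, the advantage appears for exactly the risk measures other than the hard and risk-neutral ones. The paper establishes three results.

- We classify all distortion risk measures by whether pessimism suffices. When it does not, we prove a lower bound for all algorithms, and match it for Lipschitz distortions (Sec. 3).
- We prove that quantile-level-driven policies lose no optimality and transfer exactly, and that they are the only backward-critic policies that transfer. With two cost signals, only Markov policies do (Sec. 4).
- We give a model-free calibration procedure that preserves exact transfer with finite data (Sec. 5).

## 2 PROBLEM FORMULATION

A *simulator* $M$ has finite state and action spaces $\mathcal S,\mathcal A$, steps $t=0,\dots,T-1$, an initial state, and rewards $r_t(s,a)$. Its kernels $P_t(s',dc\mid s,a)$ draw the next state together with a bounded real cost. Unlike [21], we allow random costs. If costs were known functions of the observed states and actions, the agent could simply replay the simulator's costs.

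**Definition 2.1 (Cheaper Environment).** A *variant* $M'$ of $M$ draws $(S_{t+1},c_t)\sim P_t(\cdot\mid S_t,A_t)$, conditionally independently of the past, but charges $c_t+e_t$. The bounded offset $e_t$ may depend on private randomness and on all states, actions and draws so far, including the current draw. The agent observes states and charged costs. The variant is *cheaper* if $e_t\le0$ for all $t$.

This covers every model with the same transitions and stochastically smaller costs on each transition. It also covers non-Markov costs. Episodes are independent.

Let $Z_t$ be the cost charged before step $t$, let $C=Z_T$, and let $R$ be the total reward. We call $M$ *normalized* if its costs are nonnegative and $C,R\in[0,1]$ under every policy.

A *distortion* is a nondecreasing $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1-)=\varphi(1)=1$. Continuity at 1 excludes a point mass on the best case. For $C\ge0$, the risk is

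$$\rho(C)=\int_0^\infty\varphi\big(\mathbb P(C>x)\big)\,dx,$$

and it extends to bounded $C$ by $\rho(C+x)=\rho(C)+x$. It is monotone in the stochastic order. If $\varphi$ is absolutely continuous, then $\rho(C)=\int_0^1F_C^{-1}(\tau)\varphi'(1-\tau)\,d\tau$, the form used in [21].

The expectation has $\varphi(v)=v$, and the worst case has $\varphi(v)=\mathbf 1\{v>0\}$. The mean of the top $\alpha$ fraction, $\mathrm{CVaR}_\alpha$, has $\varphi(v)=\min\{v/\alpha,1\}$.

Write $J_M(\sigma)$ and $\rho_M(\sigma)$ for the expected reward and the risk of a policy $\sigma$ in $M$. The Risk-Aware Constrained Optimization (RACO) problem of [21] maximizes $J_M(\sigma)$ subject to $\rho_M(\sigma)\le d$.

A *fixed policy* is any randomized rule that acts on the history of the current episode. Budget-augmented and recurrent policies are fixed. The next class is not, because its input is calibrated to the environment in which it runs.

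**Definition 2.2 (Quantile-Level-Driven Policy, after [21]).** Let $F_t(\cdot\mid s)$ be the distribution function of $Z_t$ given $S_t=s$, in the current environment and under the policy's earlier rules. With a fresh uniform variable $U_t$, set

$$\tau_t=(1-U_t)\,F_t(Z_t-\mid S_t)+U_t\,F_t(Z_t\mid S_t).\tag{1}$$

A quantile-level-driven policy $\pi$ draws $A_t\sim\pi_t(\cdot\mid S_t,\tau_t)$.

Conditioning on $t$ and breaking ties at random are our conventions. Let $Q_t(s,\cdot)$ be the quantile function of $F_t(\cdot\mid s)$. The distributional transform [17] gives

$$\tau_t\text{ is uniform and independent of }S_t,\qquad Z_t=Q_t(S_t,\tau_t)\ \text{ a.s.}\tag{2}$$

**Transfer error.** Given a reference policy $\sigma$ in $M$, the error of a policy $\hat\sigma$ deployed in $M'$ is

$$\mathrm{err}=\max\big\{J_M(\sigma)-J_{M'}(\hat\sigma),\ \rho_{M'}(\hat\sigma)-\rho_M(\sigma),\ 0\big\}.$$

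An *instance* consists of a normalized $M$, a fixed policy $\sigma$, and tolerances $\delta_t\ge0$ with $\sum_t\delta_t\le\Delta$. An algorithm knows the instance and runs $n$ episodes in an unknown variant with $-\delta_t\le e_t\le0$. It then outputs a fixed policy. The minimax error is

$$\mathcal E_\varphi(\Delta,n)=\sup_{\text{instances}}\ \inf_{\text{algorithms}}\ \sup_{M'}\ \mathbb E[\mathrm{err}].$$

The outer supremum ranges over all numbers of states and actions and all horizons.

## 3 LIMITATIONS OF FIXED POLICIES

A two-step example shows the difficulty. The first step costs $\delta$ or $2\delta$ with equal probability, where $\delta$ is small. The agent may then accept a job with reward 1 and cost 1. Under the constraint $\mathrm{CVaR}_{3/4}\le(2+4\delta)/3$, it is optimal to accept when the first cost is at most $\delta$.

Now lower the first cost by $\delta$. The same policy always accepts, so its CVaR rises to at least 1. In contrast, the rule "accept when $\tau\le1/2$" keeps its reward, and its CVaR falls by $\delta$.

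A fixed policy could hedge by randomizing, and an algorithm could re-plan from real data. The following theorem determines how much such measures can achieve.

**Theorem 3.1 (Dichotomy and Minimax Rate).** *Let $0<\Delta\le1$ and $n\ge0$.*

*(a) For the expectation and the worst case, $\mathcal E_\varphi(\Delta,n)=0$.*

*(b) For every other distortion, there is $\gamma_\varphi>0$ such that*
$$\mathcal E_\varphi(\Delta,n)\ge\gamma_\varphi\min\big\{\sqrt\Delta,\ (n+1)^{-1/2}\big\}.$$

*(c) If $\varphi$ is $\kappa$-Lipschitz, then*
$$\mathcal E_\varphi(\Delta,n)\le4\kappa\min\big\{\sqrt\Delta,\ (n+1)^{-1/2}\big\}.$$

*(d) If $\varphi$ is absolutely continuous and $\varphi'(v)\le K(v(1-v))^{\beta-1}$ for some $K$ and $\beta\in(0,1)$, then $\mathcal E_\varphi(\Delta,0)=O_\varphi(\sqrt\Delta)$.*

Appendices A.1–A.3 contain the proof. The lower bound needs only two steps and two actions. It also applies to the RACO optimum, by taking $d=\rho_M(\sigma)$. Part (d) covers the Wang and probability-weighting distortions listed in [21].

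For CVaR, then, an overestimate of $\Delta$ causes an error of order $\sqrt\Delta$, although it errs on the safe side. Reaching a much smaller error $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ real episodes, however large the problem is.

## 4 EXACT TRANSFER WITH QUANTILE LEVELS

### 4.1 Optimality and Monotonicity

We first record that the class of Definition 2.2 loses nothing in the simulator.

**Lemma 4.1.** *For every simulator $M$ and fixed policy $\sigma$, some quantile-level-driven policy has the same expected reward and the same law of $C$ in $M$.*

The two policies behave differently once the costs change. Let $W_p$ denote the Wasserstein distance.

**Theorem 4.2 (Exact Transfer).** *Let $\pi$ be any quantile-level-driven policy. Let $C$ and $C'$ be its total costs in $M$ and in a variant $M'$.*

*(a) The law of $(S_t,\tau_t,A_t)$ is the same in both environments. Hence $J_{M'}(\pi)=J_M(\pi)$.*

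*(b) If $M'$ is cheaper, then $C'$ is stochastically smaller than $C$.*

*(c) For $1\le p\le\infty$, we have $W_p(C',C)\le\sum_t\|e_t\|_p$, with norms taken under the run in $M'$.*

Both statements are proved in Appendix A.4. They need no continuity of $\pi$, and together they give the following.

**Corollary 4.3.** *For every fixed $\sigma$, one quantile-level-driven policy has zero transfer error in all cheaper environments and for all distortions at once.*

Since $M$ is itself one of these environments, even an agent told the true environment could not guarantee more. Offsets of either sign are also harmless. By Theorem 4.2(c), if $|e_t|\le\delta_t$, then every distortion risk changes by at most $\sum_t\delta_t$.

### 4.2 Uniqueness of the Quantile Level

A backward critic could be used in other ways. For example, one could standardize the accumulated cost by its mean and variance, or combine its level with its value. We now rule out all such alternatives.

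**Definition 4.4 (Backward-Critic Policy).** A *rule* maps a compactly supported law $\nu$ and a value $z$ to an action distribution, measurably in $z$. A *backward-critic policy* has one rule for each $(t,s)$. It applies that rule to $Z_t$ and to the law of $Z_t$ given $S_t=s$ in the current environment. The policy is *$\alpha$-monotone* if passing from any simulator to a cheaper variant never increases its $\mathrm{CVaR}_\alpha$.

Budget augmentation is the case in which the rules ignore $\nu$.

**Theorem 4.5 (Uniqueness).** *Let $|\mathcal S|\ge2$ and fix any $\alpha\in(0,1)$. A backward-critic policy is $\alpha$-monotone if and only if it acts as a quantile-level-driven policy.*

The proof uses costs of both signs. If costs must be nonnegative, the same conclusion follows from monotonicity for all distortions.

Next, let costs be two-dimensional, with "cheaper" understood coordinatewise. The rules may use both accumulated costs and their joint law.

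**Theorem 4.6 (Two Costs).** *Let $|\mathcal S|\ge2$ and $\alpha\in(0,1)$. Suppose a backward-critic policy is $\alpha$-monotone for both costs. Then one Markov policy has the same expected reward, and the same law of each total cost, in every simulator.*

Appendix A.5 proves these statements.

## 5 LAYERWISE RANK CALIBRATION

Definition 2.2 uses the exact backward distribution, which is unknown at deployment. Layerwise Rank Calibration (LRC) replaces it with ranks among real episodes. It uses no model and does no planning.

**Algorithm 1** Layerwise Rank Calibration (LRC)

1. **Input:** a quantile-level-driven policy $\pi$ and a batch size $n\ge1$.
2. **For** $t=0,\dots,T-1$:
   - Run $n$ fresh episodes up to step $t$, using $\hat\sigma_0,\dots,\hat\sigma_{t-1}$.
   - For each episode, store $(Z_t,U)$ in the buffer $\mathcal B_{t,S_t}$, where $U$ is a fresh uniform variable.
   - Define $\hat\sigma_t(\cdot\mid s,z)$ as follows. Draw a uniform $U$, and let $k$ count the pairs in $\mathcal B_{t,s}$ lexicographically below $(z,U)$. With $N=|\mathcal B_{t,s}|+1$, draw $\hat\tau$ uniformly from $[k/N,(k+1)/N]$ and act by $\pi_t(\cdot\mid s,\hat\tau)$.
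3. **Return** the fixed policy $\hat\sigma$.

**Theorem 5.1.**

*(a) For every $n$ and every cheaper $M'$, the outputs $\hat\sigma$ and $\hat\sigma'$ of LRC in $M$ and $M'$ can be coupled so that, almost surely and for every distortion,*
$$J_{M'}(\hat\sigma')=J_M(\hat\sigma),\qquad\rho_{M'}(\hat\sigma')\le\rho_M(\hat\sigma).$$

*(b) Let $M$ and $\tilde M$ be normalized simulators that differ only in their kernels, with $\|\tilde P_t(\cdot\mid s,a)-P_t(\cdot\mid s,a)\|_1\le\zeta$ for all $t,s,a$. Obtain $\pi$ from $\sigma$ by Lemma 4.1 in $M$, and let $\varphi$ be $\kappa$-Lipschitz. In any cheaper variant of $\tilde M$, LRC satisfies*
$$\mathbb E[\mathrm{err}]\le\kappa T^2\Big(8\sqrt{|\mathcal S||\mathcal A|/n}+\zeta\Big).$$

The proof is in Appendix A.6. By part (a), the whole procedure can be certified in simulation. If it returns a feasible policy with reward at least $J$ with probability 0.99 there, it does so with probability at least 0.99 in every cheaper environment.

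This is consistent with Theorem 3.1(b). Finite data does cost performance relative to $\sigma$, but that entire cost is already visible in the simulator. Part (b) bounds it, and also allows errors in the dynamics.

The algorithm behind Theorem 3.1(c) has a better sample bound than LRC. However, it solves a planning problem after every episode, and its guarantee is only approximate.

## 6 RELATED WORKS

Augmenting the state with the accumulated cost is classical for CVaR and spectral risk [3, 4], and it underlies recent constrained methods [12, 16, 18]. Lemma 4.1 is the argument of Derman and Strauch [7] on that augmented state, followed by a change of variable. Yang et al. [21] introduced the quantile-level input and the backward distributional critic, but did not study misspecification.

On model error, As et al. [1] prove zero-shot safety from pessimistic costs under expectation constraints. Theorem 3.1 shows that lossless zero-shot transfer extends to only one other distortion. Without constraints, the loss is linear in the Wasserstein model error [22], whereas we find a square-root law. Tangri and Calliess [19] use real data to test candidate policies for safety. Robust constrained problems are known to lack strong duality [14] and to need non-Markov policies [9]. To our knowledge, the dichotomy, the minimax rate and the characterization of quantile levels are new.

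Several ingredients come from elsewhere. Graham [10] showed that shorter jobs can lengthen a schedule, an anomaly like the one in Sec. 3. The mechanism of Theorem 4.2 has analogues in queueing networks routed by arrival order [2] and in rank-based diffusions [11]. Our upper bound with data adapts Blackwell approachability [5], used for constrained RL in [15], to an oracle that plans in the wrong model. Our zero-shot upper bound combines Gaussian policy smoothing [13] with posterior resampling [6]. LRC uses the randomized ranks of conformal prediction [20], here in a closed loop.

## 7 CONCLUSION AND DISCUSSION

A pessimistic simulator suffices for fixed policies only under expectation and hard constraints. Quantile levels make it suffice for every distortion, and no other use of a backward critic does so.

These results have limits. Exact transfer concerns errors in the costs, while errors in the dynamics enter only through Theorem 5.1(b). The uniqueness theorem covers the policies of Definition 4.4, and not all adaptive procedures. We have also not determined the full minimax rate for non-Lipschitz distortions such as Value-at-Risk.

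## A PROOFS

### A.1 Proof of Theorem 3.1(a)

**Lemma A.1.** *Let $\lambda\ge0$, and let $h:\mathbb R\to[0,\infty]$ be nondecreasing. There is a fixed policy $\sigma^{\lambda,h}$ such that, for every cheaper $M'$ and every fixed $\sigma$,*
$$\mathbb E_{M'}^{\sigma^{\lambda,h}}[\lambda R-h(C)]\ge\mathbb E_M^\sigma[\lambda R-h(C)].$$

*Proof.* Put $V_T(s,z)=-h(z)$ and
$$V_t(s,z)=\max_a\Big\{\lambda r_t(s,a)+\mathbb E_{(s',c)\sim P_t(\cdot\mid s,a)}V_{t+1}(s',z+c)\Big\}.$$
Each $V_t$ is bounded above and nonincreasing in $z$. Let $\sigma^{\lambda,h}$ choose the first maximizing action at $(S_t,Z_t)$. Since $e_t\le0$, its run in $M'$ satisfies
$$\mathbb E[\lambda r_t+V_{t+1}(S_{t+1},Z_{t+1})]\ge\mathbb EV_t(S_t,Z_t).$$
Every policy in $M$ satisfies the reverse inequality. Hence $V_0(S_0,0)$ lies between the two sides of the claim. ∎

For the worst case, take $\lambda=1$, with $h=0$ on $(-\infty,\rho_M(\sigma)]$ and $h=\infty$ elsewhere. The lemma gives $C\le\rho_M(\sigma)$ almost surely, and reward at least $J_M(\sigma)$.

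For the expectation, use the Markov policy $\mathbb P_M^\sigma(A_t=a\mid S_t=s)$. By induction, in every variant it has the state-action marginals of $\sigma$ in $M$. Its reward is therefore unchanged, and its expected cost is no larger. ∎

### A.2 Proof of Theorem 3.1(b)

We use total costs in $[0,4]$. Dividing them by 4 normalizes the instance and reduces errors by a factor of at most 4.

**Case 1: $\varphi$ is not affine on $(0,1)$.** The function $\varphi$ is monotone, so its points of differentiability are dense. Among them we can choose $0<v_0<v_1<v_2<1$ with
$$k_1:=\frac{\varphi(v_1)-\varphi(v_0)}{v_1-v_0}\ \ne\ k_0:=\frac{\varphi(v_2)-\varphi(v_1)}{v_2-v_1}.$$
Otherwise $\varphi$ would be affine on a dense set, and hence on $(0,1)$. Put $m=v_2-v_0$ and $p=(v_1-v_0)/m$.

*The instance.* Let $w,\eta>0$ be small, and let $U,Y$ be independent and uniform on $[0,1]$. Step 0 has three outcomes, whatever the action:

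- With probability $v_0$, the episode is absorbed at cost 4.
- With probability $1-v_2$, it is absorbed at cost 0.
- With probability $m$, it enters a decision state at cost $X=wU$.

In the decision state, action $a\in\{0,1\}$ earns reward $a$ and costs $2a+Y$. All probabilities and expectations involving $a$, $U$ or $X$ are conditional on reaching that state.

Let $I=[0,p]$ if $k_1>k_0$, and $I=[1-p,1]$ otherwise. Let $u^*$ be its interior endpoint. The reference $\sigma$ plays $a=\mathbf 1_I(U)$.

The variant $M'$ moves probability $\eta$ from $\{U>u^*\}$ to $\{U<u^*\}$, keeping $U$ uniform on each piece. This raises the distribution function of $U$ by between 0 and $\eta$. The quantile coupling therefore realizes $M'$ with $-w\eta\le e_0\le0$.

*The risk of a policy.* Let $b=\mathbb P(a=1)$ and $v=v_0+mb$. If $X$ were replaced by 0, the risk would be
$$f(v)=\varphi(v_0)+\varphi(v)+\bar\varphi[v_0,v]+\bar\varphi[v,v_2],$$
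where $\bar\varphi$ denotes the average of $\varphi$ over an interval. Hence, in both environments,
$$f(v)\le\rho\le f(v)+w.\tag{3}$$
The function $f$ is nondecreasing, and
$$f'(v_1)=\varphi'(v_1)+\frac{\varphi(v_1)-\bar\varphi[v_0,v_1]}{v_1-v_0}+\frac{\bar\varphi[v_1,v_2]-\varphi(v_1)}{v_2-v_1}>0.$$
Indeed, all three terms are nonnegative. If they all vanished, $\varphi$ would be constant on $[v_0,v_2]$, which gives $k_0=k_1$.

We also need a finer estimate. Replacing $X$ by $x_a=\mathbb E[X\mid a]$ gives the risk
$$f(v)+\big(\varphi(v_2)-\varphi(v)\big)x_0+\big(\varphi(v)-\varphi(v_0)\big)x_1.$$
The replacement does not change $\mathbb P(X+Y>x\mid a)$ for $x\in[w,1]$, where it equals $1-x+x_a$, or for $x\ge1+w$. So it changes the survival function of $C$ only on four intervals of length $w$. On each of them, both versions lie within $w$ of one of $v_0,v,v_2$.

Now $\varphi$ is continuous at $v_0,v_1,v_2$. For any constant $L$, uniformly over policies with $|b-p|\le Lw$, we thus have
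$$\rho=f(v)+mk_0\,\mathbb EX+m(k_1-k_0)\,\mathbb E[Xa]+o(w).\tag{4}$$

*Claim.* There are $K\ge1$ and $\varepsilon_0>0$, depending only on $\varphi$, with the following property. If $\varepsilon\le\varepsilon_0$, $w=K\varepsilon$ and $\eta=K^2\varepsilon$, then no fixed policy has error at most $\varepsilon$ in both $M$ and $M'$.

Suppose that one does. In each environment, the reward condition gives $v\ge v_1-\varepsilon$, and (3) gives $f(v)\le f(v_1)+2w$. Since $f$ is nondecreasing and $f'(v_1)>0$, both environments have $|b-p|\le Lw$ for small $w$. Here $L$ depends only on $\varphi$.

Let $b_I$ and $b_{I^c}$ be the probabilities of action 1 given $U\in I$ and given $U\notin I$. They are the same in both environments, so the two values of $b$ differ by $\eta|b_I-b_{I^c}|$. Thus $|b_I-b_{I^c}|\le2L/K$. For $K\ge8L/p$ and small $w$, this forces $b_{I^c}\ge p/2$. Therefore, in $M$,
$$\mathbb P(a=1,\ U\notin I)\ge\mu:=p(1-p)/2.\tag{5}$$
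The set $I^c$ lies on one side of $u^*$, and $U$ has density 1. By the choice of $I$ and by (5),
$$(k_1-k_0)\,\mathbb E\big[(U-u^*)(a-\mathbf 1_I)\big]=|k_1-k_0|\,\mathbb E\big[|U-u^*|\,|a-\mathbf 1_I|\big]\ge\tfrac12|k_1-k_0|\mu^2.$$
We also have $\mathbb E[a-\mathbf 1_I]=O(w)$ and $f(v)-f(v_1)\ge-2f'(v_1)\varepsilon$. Applying (4) to the policy and to $\sigma$ yields
$$\rho-\rho_M(\sigma)\ge\tfrac12m|k_1-k_0|\mu^2K\varepsilon-2f'(v_1)\varepsilon-o(K\varepsilon).$$
This exceeds $\varepsilon$ if we first take $K$ large and then $\varepsilon_0$ small. The contradiction proves the claim.

**Case 2: $\varphi$ is affine on $(0,1)$.** Then $\rho=\theta\,\mathbb EC+(1-\theta)\operatorname{ess\,sup}C$, and $0<\theta<1$ by assumption. Use the same instance with $v_0=0$, $v_1=p=1/2$, $v_2=1$ and $I=[0,1/2]$. For $b>0$,
$$\rho=\theta\big(\mathbb EX+\tfrac12+2b\big)+(1-\theta)\big(3+\operatorname{ess\,sup}(X\mid a=1)\big).$$
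So (3) holds with an affine $f$ of slope $2\theta$, and (5) follows as before with $\mu=1/8$. Then $\operatorname{ess\,sup}(U\mid a=1)\ge5/8$, which gives
$$\rho-\rho_M(\sigma)\ge(1-\theta)w/8-2\theta\varepsilon.$$
For large $K$, the claim holds again.

**Adding data.** The environments differ only in the law of the first cost, which no action affects. The Kullback–Leibler (KL) divergence per episode is at most the $\chi^2$ divergence, which is at most $\eta^2/(p(1-p))$.

Take $\varepsilon=\gamma\min\{\sqrt\Delta,(n+1)^{-1/2}\}$. For small enough $\gamma=\gamma(\varphi)$,
$$\varepsilon\le\varepsilon_0,\qquad w\eta\le\Delta,\qquad\frac{n\eta^2}{p(1-p)}\le\frac12.$$
By the chain rule and Pinsker's inequality, the two laws of the algorithm's output are within total variation $1/2$. By the claim, the two sets of successful outputs are disjoint. So in one environment, the error exceeds $\varepsilon$ with probability at least $1/4$. ∎

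### A.3 Proof of Theorem 3.1(c) and (d)

Note that $\kappa\ge1$. Part (c) follows from the bounds $2\kappa\sqrt\Delta$ and $2\sqrt2\,\kappa/\sqrt n$, which we prove in turn.

**Without data.** After step $t$, add independent Gaussian noise of variance $\delta_t$ to the charged cost, and call the result $y_t$. Draw a surrogate $\hat c_t$ from the simulator's conditional law of $c_t$ given $(S_t,A_t,S_{t+1},y_t)$. If $\delta_t=0$, keep the charged cost. Run $\sigma$ on the surrogate costs.

Consider first the run in $M$. Given the past and $A_t$, the triples $(S_{t+1},y_t,\hat c_t)$ and $(S_{t+1},y_t,c_t)$ have the same law. So the surrogate trajectory has exactly the law of $\sigma$ in $M$, and the $c_t-\hat c_t$ are martingale differences. Moreover,
$$\mathbb E(c_t-\hat c_t)^2=2\,\mathbb E\operatorname{Var}(c_t\mid S_t,A_t,S_{t+1},y_t)\le2\,\mathbb E(c_t-y_t)^2=2\delta_t.$$
Thus $\mathbb E|\sum c_t-\sum\hat c_t|\le\sqrt{2\Delta}$. Since $\rho$ is $\kappa$-Lipschitz in $W_1$, the risk of $\sum c_t$ is at most $\rho_M(\sigma)+\kappa\sqrt{2\Delta}$.

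Now compare the joint laws, in $M$ and $M'$, of the states, actions, variables $c_t,y_t,\hat c_t$ and the environment's private randomness. The only difference is that the conditional mean of $y_t$ moves by $e_t$. The KL divergence is therefore at most $\sum_t\delta_t/2\le\Delta/2$, and the total variation is at most $\sqrt\Delta/2$.

The charged total is at most $\sum c_t\in[0,1]$. Hence the reward falls by at most $\sqrt\Delta/2$, and the risk rises by at most $\kappa(\sqrt2+\tfrac12)\sqrt\Delta\le2\kappa\sqrt\Delta$.

**With $n\ge1$ episodes.** Let $G(x)=\mathbb P_M^\sigma(C>x)$. Represent episode $k$ by
$$X_k=\big(J_M(\sigma)-R_k,\ \mathbf 1\{C_k>\cdot\}-G\big)\in\mathbb R\times L^2[0,1],$$
so that $\|X_k\|^2\le2$. Let $Y_k=X_1+\dots+X_k$, with pointwise positive part $Y_k^+=(\lambda,g)$. In episode $k+1$, run the policy of Lemma A.1 for this $\lambda$ and for $h(z)=\int_0^1g(x)\mathbf 1\{z>x\}\,dx$. That lemma says
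$$\mathbb E\big[\langle Y_k^+,X_{k+1}\rangle\mid\text{past}\big]\le0.$$
Since $\|Y_{k+1}^+\|\le\|Y_k^++X_{k+1}\|$, induction gives $\mathbb E\|Y_n^+\|^2\le2n$.

Output the uniform mixture of the $n$ policies used. Its mean vector in $M'$ is $\bar x=\frac1n\sum_k\mathbb E[X_k\mid\text{past}]$. Orthogonality of martingale differences gives $\mathbb E\|\bar x-Y_n/n\|^2\le2/n$, so $\mathbb E\|\bar x^+\|\le2\sqrt{2/n}$.

If $G'$ is the survival function of the mixture's cost, its excess risk is at most $\kappa\int_0^1(G'-G)^+$. Therefore $\mathrm{err}\le\kappa\|\bar x^+\|$, which proves (c).

**Part (d).** Use the surrogate policy again. Choose $q\in(1,2]$ with $\varphi'\in L^q$, and let $p$ be its conjugate exponent. In $M$,
$$\|c_t-\hat c_t\|_p\le2\|c_t-y_t\|_p=O_p(\sqrt{\delta_t}).$$
The Burkholder and Minkowski inequalities give $\|\sum(c_t-\hat c_t)\|_p=O_p(\sqrt\Delta)$. By Hölder's inequality applied to the quantile functions, the excess risk in $M$ is $O_\varphi(\sqrt\Delta)$.

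To pass to $M'$, we use adaptive Gaussian composition [8]. It states that if the conditional means of Gaussian observations move by at most $\mu_t$ standard deviations, then every event satisfies
$$\mathbb P'(E)\le\Phi\Big(\Phi^{-1}(\mathbb P(E))+\big(\textstyle\sum_t\mu_t^2\big)^{1/2}\Big),$$
where $\Phi$ is the standard normal distribution function. Here $\sum_t\mu_t^2\le\Delta$.

The product $\Phi(x)(1-\Phi(x))$ is at least a constant times $\Phi'(x)/(1+|x|)$. The assumption on $\varphi'$ therefore makes $\varphi\circ\Phi$ Lipschitz. So the risk of $\sum c_t$ rises by a further $O_\varphi(\sqrt\Delta)$. The reward bound is unchanged. ∎

### A.4 Proofs of Lemma 4.1 and Theorem 4.2

For the lemma, let $\bar\sigma_t(a\mid s,z)=\mathbb P_M^\sigma(A_t=a\mid S_t=s,Z_t=z)$. Let $Q_t$ be the conditional quantile function of $Z_t$ under $\sigma$, and define
$$\pi_t(a\mid s,\tau)=\bar\sigma_t\big(a\mid s,Q_t(s,\tau)\big).$$
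Suppose $(S_t,Z_t)$ has the same law under $\pi$ and $\sigma$. By (2), so does $(S_t,Z_t,A_t)$. Applying $P_t$, so does $(S_{t+1},Z_{t+1})$. The lemma follows by induction.

For the theorem, primes denote quantities in $M'$. Suppose $S_t$ has the same law in both environments. By (2), so does $(S_t,\tau_t)$, and hence so does the tuple $(S_t,\tau_t,A_t,S_{t+1},c_t)$. This proves (a) by induction.

On the probability space of the run in $M'$, compare
$$Z'_{t+1}=Q'_t(S_t,\tau_t)+c_t+e_t\qquad\text{with}\qquad Z^\circ=Q_t(S_t,\tau_t)+c_t.$$
The tuple above has the same law in both runs. So $(S_{t+1},Z^\circ)$ has the law of $(S_{t+1},Z_{t+1})$ in $M$.

If $Q'_t\le Q_t$ and $e_t\le0$, then $Z'_{t+1}\le Z^\circ$. Conditioning on $S_{t+1}$ gives $Q'_{t+1}\le Q_{t+1}$. Since $Q'_0=Q_0=0$, part (b) follows.

For (c), let $d_t=\|Q'_t(S_t,\tau_t)-Q_t(S_t,\tau_t)\|_p$. On the real line, the quantile coupling minimizes every $L^p$ distance. Applying this for each value of $S_{t+1}$ gives
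$$d_{t+1}\le\|Z'_{t+1}-Z^\circ\|_p\le d_t+\|e_t\|_p.$$
Finally, $W_p(C',C)\le d_T$. ∎

### A.5 Proofs of Theorems 4.5 and 4.6

Theorem 4.2(b) gives the "if" direction. For the converse, fix the rule at $(t,s)$. We may assume $t\ge1$, since $Z_0=0$. For an input law $\nu$, let $\nu_a(B)$ be the probability that $Z\in B$ and the rule chooses $a$. Thus $\sum_a\nu_a=\nu$.

**Step 1: a test environment.** We show that if $\nu'$ is stochastically smaller than $\nu$, then
$$\int(z-q)^+\,d\nu'_a\le\int(z-q)^+\,d\nu_a\qquad\text{for all }a,q.\tag{6}$$
Let $\beta=\min\{\alpha,1-\alpha\}$. At step $t-1$, whatever the action, move to $s$ with probability $\beta$ at a cost drawn from $\nu$. Otherwise move to another state at cost 0. At $(t,s)$, action $a$ costs $-q$. Every other action there costs $-L$, where $L$ lies above the support of $\nu$. All remaining costs are 0.

Then $\mathbb P(C>0)\le\alpha\le\mathbb P(C\ge0)$, so
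$$\mathrm{CVaR}_\alpha(C)=\frac{\mathbb EC^+}{\alpha}=\frac\beta\alpha\int(z-q)^+\,d\nu_a.$$
Replacing $\nu$ by $\nu'$ gives a cheaper variant, which proves (6).

**Step 2: on $(x,\infty)$, the measure $\nu_a$ depends only on the restriction of $\nu$ to $(x,\infty)$.** Let $\nu^x$ be the law of $\max\{Z,x\}$ for $Z\sim\nu$. It dominates $\nu$, and it is determined by that restriction.

Apply (6) to $\nu$ and $\nu^x$ with $q\ge x$. The two sides have the same sum over $a$, so equality holds for each $a$. Taking right derivatives in $q$ shows that $\nu_a=(\nu^x)_a$ on $(x,\infty)$.

**Step 3: $\nu_a((x,\infty))$ depends only on $v=\nu((x,\infty))$.** Take $L$ above $x$ and above the support of $\nu$. For $-K<x$, set
$$\mu=\nu|_{(x,\infty)}+(1-v)\delta_{-K},\qquad\mu^*=v\delta_L+(1-v)\delta_{-K},$$
where $\delta_z$ is the point mass at $z$. By Step 2, $\mu_a=\nu_a$ on $(x,\infty)$, and $\omega_a(v,L):=\mu_a^*(\{L\})$ does not depend on $K$. Since $\mu^*$ dominates $\mu$, inequality (6) at $q=-K$ gives
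$$\int_{(x,\infty)}(z+K)\,d\nu_a\le(L+K)\,\omega_a(v,L).$$
Divide by $K$ and let $K\to\infty$. This yields $\nu_a((x,\infty))\le\omega_a(v,L)$. Both sides sum to $v$ over $a$, so they are equal. Any two pairs $(\nu,x)$ with the same $v$ can use the same $L$, which proves the assertion.

**Step 4: identifying the rule.** Let $\pi(a\mid\tau)$ be the density of $\nu_a$ when $\nu$ is uniform on $[0,1]$. By Step 3, every $\nu$ and $x$ satisfy
$$\nu_a((x,\infty))=\int_{\nu((-\infty,x])}^1\pi(a\mid\tau)\,d\tau.$$
By (2), this is the joint law produced by the quantile-level rule $\pi$. Theorem 4.5 follows.

**Nonnegative costs.** Monotonicity for all distortions orders all quantiles of $C$. In Step 1, take $L\ge q$ and add $L$ to every cost at step $t$. Then $\mathbb P(C>L)=\beta\,\nu_a((q,\infty))$, so $\nu'_a((q,\infty))\le\nu_a((q,\infty))$ for all $q$. This implies (6) and Step 2. It also gives Step 3 directly, with $K=0$ and $q=x$.

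**Two costs.** Step 1 gives (6) for each coordinate. Let $\nu^1$ be the first marginal of a law $\nu$ on $\mathbb R^2$. For large $K$, the law $\nu$ dominates $\nu^1\otimes\delta_{-K}$. For this pair and the first coordinate, the two sides of (6) have equal sums over $a$, so they are equal.

Hence the first marginal of $\nu_a$ depends only on $\nu^1$. The resulting one-dimensional rule satisfies (6). By Steps 2–4, it is a quantile-level rule $\pi^1$. The second coordinate similarly gives a rule $\pi^2$.

Now let $\nu$ be uniform on the points $(j,\varsigma(j))$, for a permutation $\varsigma$ of $\{1,\dots,N\}$. Computing the $\nu_a$-mass of one point from each marginal gives
$$\int_{(j-1)/N}^{j/N}\pi^1(a\mid\tau)\,d\tau=\int_{(\varsigma(j)-1)/N}^{\varsigma(j)/N}\pi^2(a\mid\tau)\,d\tau.$$
Since $\varsigma$ and $N$ are arbitrary, $\pi^1(a\mid\cdot)$ and $\pi^2(a\mid\cdot)$ equal the same constant almost everywhere.

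These constants define a Markov policy. By induction on $t$, it produces the same law of $(S_t,Z_t^i,A_t)$ for each coordinate $i$, in every simulator. ∎

### A.6 Proof of Theorem 5.1

**Part (a).** We show that the output of LRC acts, in its own environment, as a random quantile-level-driven policy $\hat\pi$. We also show that the law of $\hat\pi$ is the same in every variant.

Suppose this holds before step $t$, and condition on the earlier rounds. Assign to each new record its true level (1), using its stored $U$. By (2), the resulting state-level pairs are i.i.d. with law $\hat m_t\otimes\mathrm{Uniform}[0,1]$. By Theorem 4.2(a), the state law $\hat m_t$ is determined by $\hat\pi_0,\dots,\hat\pi_{t-1}$ and does not depend on the offsets.

The level is nondecreasing in $(Z_t,U)$ for the lexicographic order. A later episode ties with a stored level with probability zero. So $k$ almost surely equals the number of stored levels at $s$ below that episode's level $\tau$. Thus $\hat\sigma_t$ acts as
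$$\hat\pi_t(\cdot\mid s,\tau)=N\int_{k/N}^{(k+1)/N}\pi_t(\cdot\mid s,u)\,du.$$
This rule depends only on the stored state-level pairs, which completes the induction. Couple the two runs so that they have the same $\hat\pi$, and apply Theorem 4.2.

**Part (b).** By (a), it suffices to compare $\pi$ in $M$ with $\hat\pi$ in $\tilde M$. Hats denote quantities of the latter run. Define
$$\Psi_{t,s}(u)=\int_0^u\pi_t(\cdot\mid s,\tau)\,d\tau,\qquad D_t=\zeta+\sum_s\hat m_t(s)\sup_u\|\hat\Psi_{t,s}(u)-\Psi_{t,s}(u)\|_1.$$

*Propagation of errors.* The state-action marginals of the two runs are those of the Markov policies $\Psi_{t,s}(1)$ and $\hat\Psi_{t,s}(1)$. Coupling the two Markov chains gives
$$\|m_t-\hat m_t\|_1\le\sum_{j<t}D_j,\qquad|J-\hat J|\le\sum_tD_t.$$
Let $H_t(s,x)=\mathbb P(S_t=s,Z_t\le x)$. By (2), the vector $\big(\mathbb P(S_t=s,A_t=a,Z_t\le x)\big)_a$ equals $m_t(s)\Psi_{t,s}\big(H_t(s,x)/m_t(s)\big)$, read as zero if $m_t(s)=0$. Each $\Psi$ is 1-Lipschitz into $\ell_1$ and vanishes at 0, so
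$$\|m\Psi(H/m)-\hat m\Psi(\hat H/\hat m)\|_1\le|H-\hat H|+2|m-\hat m|.$$
Put $\ell_t=\sum_s\int_0^1|H_t-\hat H_t|(s,x)\,dx$. Shifting by a nonnegative cost cannot increase such an integral, because the functions vanish for $x<0$. Replacing $\Psi$ by $\hat\Psi$ and $P$ by $\tilde P$ contributes at most $D_t$. Therefore
$$\ell_{t+1}\le\ell_t+2\|m_t-\hat m_t\|_1+D_t.$$
The two risks differ by at most $\kappa\ell_T$. Summing the recursion gives
$$\mathrm{err}\le\kappa\sum_{t=0}^{T-1}\big(2(T-t)-1\big)D_t.\tag{7}$$

*Error in one layer.* Fix $(t,s)$, and condition on the earlier rounds and on $N$. The stored levels cut $[0,1]$ into spacings $d_1,\dots,d_N$. These are distributed as $E_j/\sum_iE_i$ for i.i.d. standard exponentials $E_j$.

Let $\bar\pi_j$ be the average of $\pi_t(\cdot\mid s,\tau)$ over $[(j-1)/N,j/N]$, and put
$$B=\max_k\Big\|\sum_{j\le k}\big(d_j-\tfrac1N\big)\bar\pi_j\Big\|_1\le\frac1N\max_k\Big\|\sum_{j\le k}(E_j-1)\bar\pi_j\Big\|_1+\Big|1-\frac1N\sum_jE_j\Big|.$$
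Doob's $L^2$ inequality and $\|\cdot\|_1\le\sqrt{|\mathcal A|}\,\|\cdot\|_2$ give $\mathbb EB\le3\sqrt{|\mathcal A|/N}$.

Map a point $u$ in the $j$-th spacing to the point $u'$ at the same relative position in $[(j-1)/N,j/N]$. Summing coordinates in the definition of $B$ shows that $|u-u'|\le B$. Interpolating between consecutive partial sums gives $\|\hat\Psi(u)-\Psi(u')\|_1\le B+2/N$. Hence
$$\mathbb E\sup_u\|\hat\Psi(u)-\Psi(u)\|_1\le2\,\mathbb EB+2/N\le8\sqrt{|\mathcal A|/N}.$$
Finally, $N-1$ is binomial with parameters $n$ and $\hat m_t(s)$, so $\mathbb E[1/N]\le1/(n\hat m_t(s))$. The Jensen and Cauchy–Schwarz inequalities give
$$\mathbb ED_t\le\zeta+8\sqrt{|\mathcal S||\mathcal A|/n}.$$
The coefficients in (7) sum to $T^2$, which completes the proof. ∎
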